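\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\calP}{\mathcal{P}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\dom}{\vartriangleright}
\newcommand{\pref}{\succ}
\newcommand{\mypara}[1]{\smallskip\noindent\textbf{#1.}\quad}

\title{A Banks-Consistent Participatory Budgeting Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A budget chosen by vote should hold up when it is compared with rival budgets. For voters who rank items, with budgets compared by the minmax set extension and strict majority, Shapiro and Talmon find a member of the Smith set in polynomial time. That set can contain every nonempty feasible budget, and their algorithm can return a budget that all voters wish to change.

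For the same comparison we give a polynomial-time algorithm whose output is exhaustive, admits no unanimously preferred change, and lies in the Banks set, conservatively extended to ties. The Banks guarantee also holds among the exhaustive budgets alone, so a budget that defeats all other exhaustive budgets is found whenever there is one. The algorithm accepts rankings with ties and any downward-closed constraint given by a feasibility oracle. For a single budget limit, a second algorithm finds an exhaustive budget that is McKelvey-uncovered among the feasible budgets and loses to no undefeated budget. Each of these two properties is NP-hard to achieve with an exhaustive budget under general constraints, and finding a member of the Schwartz set is NP-hard already for a single limit.
\end{abstract}

\section{Introduction}

A council that adopts a budget should expect counterproposals. If a majority prefers one of them, the council needs a reason for not giving way. Since majorities can cycle, the best reason available may be that there is a third budget, which does not defeat the adopted one and which the counterproposal does not defeat. Such a reply carries weight only if the third budget is one that somebody might seriously propose.

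In participatory budgeting (PB)~\cite{cabannes,survey} voters express preferences over items, while the contest just described is among exponentially many sets of items. Shapiro and Talmon~\cite{st} connect the two levels. In their model a voter prefers one budget to another if she ranks everything she gains above everything she loses, and a budget dominates another if more than half of the voters prefer it. Their main theorem says that a polynomial-time algorithm, SBA, returns a member of the Smith set of the feasible budgets. That is, every rival can be reached from the output by a path on which no budget is dominated by the next.

This guarantee leaves four gaps:
(1)~the paths in its proof may be long;
(2)~they run through single-item budgets, which may leave almost all the money unspent, and SBA can miss a budget that dominates every other \emph{exhaustive} budget (one to which no item can be added);
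(3)~all voters may prefer another budget to the output; and
(4)~the only constraint considered is a limit on the total cost.

We close all four gaps with one polynomial-time algorithm, keeping the same dominance relation (Theorem~\ref{thm:main}). Its output lies in the Banks set, a refinement of the Smith set whose extension to ties is given in Definition~\ref{def:banks}. In particular, every rival is reached in at most \emph{two} steps, and the intermediate budget is \emph{exhaustive}. No feasible budget is unanimously preferred to the output. Votes may contain ties, and feasibility may be any condition that is preserved when items are removed, such as several resources, caps on districts, or conflicts between projects. The algorithm only asks whether given sets are feasible.

We then ask how much further one can go. With a single budget limit, a second algorithm ensures that one of the two steps is a strict victory, although the intermediate budget need no longer be exhaustive. It also ensures that any budget dominating the output is itself dominated (Theorem~\ref{thm:limit}). Under general constraints, finding an exhaustive budget with either property is NP-hard (Theorem~\ref{thm:hardgeneral}). Finding a member of the Schwartz set, where all steps must be strict, is NP-hard even with a single limit (Theorem~\ref{thm:schwartz}).

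\subsection{Related Work}

The closest work is that of Shapiro and Talmon~\cite{st}, and we know of no stronger guarantee for their dominance relation with arbitrary costs. Much of the later work on PB with rankings concerns proportionality~\cite{azizlee}, recently also under general feasibility constraints~\cite{kwacz}; see Rey and Maly~\cite{survey} for a survey. Dutta et al.~\cite{dutta} characterize the Banks and uncovered sets in a different model, where a sum of money is to be divided.

Majority comparisons of committees go back to Fishburn~\cite{fishburn} and are studied computationally in~\cite{darmann,sekar}. With unit costs and linear orders, the undominated budgets are the weakly Gehrlein-stable committees. Aziz et al.~\cite{aziz} show that deciding their existence is NP-hard, so no efficient algorithm can be expected to return an undominated budget whenever there is one. They also find strongly Gehrlein-stable committees in polynomial time, which yields the unit-cost case of the last claim of Corollary~\ref{cor:main}. For Condorcet winners in other exponentially large domains see~\cite{baharav,boehmer}.

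We borrow several tools. The Banks set is from~\cite{banks} and its extension to ties is from Brandt et al.~\cite{bbh}. Covering relations are developed in~\cite{miller,mckelvey,duggan}. Hudry~\cite{hudry} observed that a Banks winner of an explicitly given tournament can be found by extending a chain greedily, and both of our algorithms start from this idea. What is new in the first is that a chain of exhaustive budgets can be extended without searching through the budgets, and that quadratically many extensions suffice. Our improvement relation is the multiset ordering of Dershowitz and Manna~\cite{dm}, restricted to sets. The reductions use votes that nearly cancel, in the manner of McGarvey~\cite{mcgarvey}.

\section{Preliminaries}\label{sec:prelim}

We write $[t]=\{1,\dots,t\}$, $B+x=B\cup\{x\}$ and $B-x=B\setminus\{x\}$. Let $\calA$ be a finite nonempty set with an asymmetric relation called \emph{dominance}. We say that $a$ \emph{weakly dominates} $b$, written $a\dom b$, if $b$ does not dominate $a$. In particular, $a\dom a$.

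\begin{definition}
The \emph{Smith set} of $\calA$ is the smallest nonempty subset each of whose members dominates every nonmember. A \emph{Schwartz component} is a minimal nonempty subset none of whose members is dominated by a nonmember. The members of Schwartz components form the \emph{Schwartz set}.
\end{definition}

\begin{definition}\label{def:banks}
A \emph{chain} is a sequence $a_1,\dots,a_t$ of distinct elements with $a_j\dom a_i$ for all $i<j$. It is \emph{blocking} if no element of $\calA$ dominates all of $a_1,\dots,a_t$. The \emph{Banks set} of $\calA$ consists of the last elements of blocking chains.
\end{definition}

If dominance is complete, this is the usual Banks set. In general it is the \emph{conservative extension}~\cite{bbh}, which collects the Banks winners over all ways of orienting the tied pairs. The Smith set extends the top cycle in the same way.

\begin{lemma}[Two steps]\label{lem:two}
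Let $a_1,\dots,a_t$ be a blocking chain. For every $b\in\calA$ there is an $i$ with $a_t\dom a_i\dom b$. Hence $a_t$ is in the Smith set.
\end{lemma}

\begin{proof}
Choose $a_i$ not dominated by $b$. An element that weakly dominates a member of the Smith set belongs to the Smith set, so taking $b$ in that set proves the second claim.
\end{proof}

\section{The Basic Model}

There is a set $\calP$ of $m$ \emph{items}, and a \emph{budget} is a subset of $\calP$. The \emph{feasible} budgets form a nonempty family $\calF$ that is \emph{downward closed}: subsets of feasible budgets are feasible. An oracle tells us whether a given budget is feasible. The inclusion-maximal feasible budgets are \emph{exhaustive}, and $\calE$ denotes their family. The model of~\cite{st} is the case of a \emph{single limit}, where items have nonnegative costs and $B$ is feasible if $\cost(B)=\sum_{x\in B}\cost(x)\le\ell$.

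There are $n\ge1$ \emph{votes}, each a weak ranking of $\calP$, that is, a linear order with ties allowed. Item $x$ \emph{beats} item $y$ if more than $n/2$ votes rank $x$ strictly above $y$. The \emph{majority graph} has an arc from $x$ to $y$ whenever $x$ beats $y$. Budgets are compared as in~\cite{st}, by the minmax extension.

\begin{definition}[Preference and dominance]
A vote \emph{prefers} $B$ to $B'$ if $B\setminus B'$ is nonempty and the vote ranks every item of $B\setminus B'$ strictly above every item of $B'\setminus B$. Budget $B$ \emph{dominates} $B'$ if more than $n/2$ votes prefer $B$ to $B'$.
\end{definition}

Thus a budget dominates its proper subsets, and if $B$ dominates $B'$ then every item of $B\setminus B'$ beats every item of $B'\setminus B$.

\subsection{Winning among Exhaustive Budgets}

The notions of Section~\ref{sec:prelim} can be applied to $\calF$ or to $\calE$, with very different results.

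\begin{example}\label{ex:main}
Items $a,b,c$ cost $2$ each, item $z$ costs $1$, and $\ell=3$. The votes are
\[
a\pref b\pref c\pref z,\qquad c\pref z\pref a\pref b,\qquad z\pref a\pref b\pref c .
\]
The exhaustive budgets are $\{a,z\}$, $\{b,z\}$ and $\{c,z\}$. The first dominates the other two, and all votes prefer it to the second. Nevertheless, the Smith set of $\calF$ contains every nonempty feasible budget. Indeed, the singletons lie on the majority cycle $a,b,c,z$, each exhaustive budget dominates $\{z\}$, and we have $\{c\}\dom\{a,z\}$, $\{c\}\dom\{b,z\}$ and $\{a\}\dom\{c,z\}$.

When the majority graph is strongly connected, SBA returns an exhaustive budget closest to the previous year's. If that budget was $\{b,z\}$, then SBA returns it again.
\end{example}

\begin{definition}[Banks-consistency]
An algorithm is \emph{Banks-consistent} if its output lies in the Banks set of every family $\calA$ with $\calE\subseteq\calA\subseteq\calF$.
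\end{definition}

Example~\ref{ex:main} shows that SBA fails this requirement for $\calA=\calE$. It also fails for $\calA=\calF$. With the same votes, unit costs and $\ell=1$, it may return $\{b\}$, although $\{a\}$ dominates everything that $\{b\}$ weakly dominates.

A Banks-consistent algorithm must find a budget that dominates all other exhaustive budgets whenever there is one. An efficient algorithm has to do so without being able to tell whether there is one, unless $\mathrm{P}=\mathrm{NP}$.

\begin{proposition}
Deciding whether some exhaustive budget dominates all other exhaustive budgets is coNP-hard, even for one vote and a single limit with costs written in binary.
\end{proposition}

\begin{proof}
Take a \textsc{Subset Sum} instance~\cite{karp} with positive integers $w_1,\dots,w_q$ and target $\tau\ge1$. Let item $e_i$ cost $2w_i$, let $a$ cost $2\tau-1$, let $z$ cost $1$, and put $\ell=2\tau$. The vote is $a\pref e_1\pref\dots\pref e_q\pref z$. The budget $\{a,z\}$ is exhaustive and undominated, so it is the only possible winner. It dominates another exhaustive budget exactly when that budget contains $z$. An exhaustive budget without $z$ exists exactly when some of the $w_i$ sum to $\tau$.
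\end{proof}

\subsection{An Efficient Banks-consistent Budgeting Algorithm}

We first orient the ties between items. List the strongly connected components of the majority graph so that all arcs between components point forward. Within each component list the items as in the first vote, breaking its ties arbitrarily. For distinct items write $x\to y$ if $x$ beats $y$, or if neither beats the other and $x$ is listed first. Exactly one of $x\to y$ and $y\to x$ holds.

\begin{definition}[Covering]
Item $x$ \emph{covers} item $y$ if $x\to y$ and, for every $w$, $y\to w$ implies $x\to w$. Let $L(x)$ be the set of items covered by $x$. A feasible budget $B$ is \emph{settled} if $(B\setminus L(x))+x$ is infeasible for every $x\notin B$.
\end{definition}

Covering is a strict partial order, and settled budgets are exhaustive. Let $\pi$ order the items by nonincreasing outdegree under $\to$. If $x$ covers $y$, then $x$ has the larger outdegree and so precedes $y$ in $\pi$.

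\begin{definition}[Demands and closure]
Given budgets $B_1,\dots,B_t$, item $x$ \emph{demands} item $y$ if $y\to x$ and some $B_i$ contains $y$ but not $x$. The \emph{closure} $\cl_t(x)$ is the smallest set that contains $x$ and contains every item demanded by one of its members.
\end{definition}

The idea is that a rival which funds $x$ can dominate all of $B_1,\dots,B_t$ only if it also funds whatever $x$ demands. Closures are computed by graph search.

The Banks-consistent budgeting algorithm (BBA) is Algorithm~\ref{alg:bba}. Its \textbf{main loop} looks for an item outside the latest budget whose closure is feasible. We call the chosen item the \emph{seed} of round $t$. The \textbf{completion procedure} turns this closure into a settled budget, which becomes the next member of the chain. Completion may discard items of the closure, but only in favor of items that cover them.

\begin{algorithm}[t]
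\caption{Banks-consistent budgeting (BBA)}\label{alg:bba}
\begin{algorithmic}[1]
\Procedure{Complete}{$D$}
\State $K\gets D$
\Loop
  \State $B\gets K$
  \For{each item $x\notin K$, in the order $\pi$}
    \If{$B+x$ is feasible} $B\gets B+x$ \EndIf
  \EndFor
  \If{$B$ is settled} \textbf{return} $B$ \EndIf
  \State\label{line:pick} choose $x\notin B$ with $(B\setminus L(x))+x$ feasible
  \State $K\gets (K\setminus L(x))+x$
\EndLoop
\EndProcedure
\Statex
\Procedure{BBA}{}
\State $B_1\gets$ any exhaustive budget, found greedily; \ $t\gets1$
\While{some $x\notin B_t$ has $\cl_t(x)$ feasible}
  \State $B_{t+1}\gets\textsc{Complete}(\cl_t(x))$; \ $t\gets t+1$
\EndWhile
\State \textbf{return} $B_t$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{example}
Run BBA on Example~\ref{ex:main} from $B_1=\{c,z\}$. Item $b$ demands $z$, and $\cl_1(b)=\{b,z\}$ is feasible. As $a$ covers $b$, completion gives $B_2=\{a,z\}$. Now $b$ and $c$ both demand $a$, so their closures are infeasible and BBA returns $\{a,z\}$.
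\end{example}

\subsection{BBA is Banks-consistent}

Completing a budget can destroy its dominance over earlier members of the chain. We therefore track a weaker relation that survives completion and still allows the chain to be extended from a single seed.

\begin{definition}[Sweeps, answers, improves]
Let $B$ and $C$ be budgets.
\begin{enumerate}
\item $B$ \emph{sweeps} $C$ if $B\not\subseteq C$ and $x\to y$ for all $x\in B\setminus C$ and $y\in C\setminus B$.
\item $B$ \emph{answers} $C$ if $B\not\subseteq C$ and for each $y\in C\setminus B$ there is an $x\in B\setminus C$ with $x\to y$.
\item $B$ \emph{improves} $C$ if each $y\in C\setminus B$ is covered by some $x\in B\setminus C$.
\end{enumerate}
\end{definition}

Two facts follow directly from the definitions. If $B$ dominates $C$, then $B$ sweeps $C$. If $B$ answers or improves $C$, then $C$ does not sweep $B$.

\begin{lemma}[Improvement is transitive]\label{lem:trans}
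If $A$ improves $B$ and $B$ improves $C$, then $A$ improves $C$.
\end{lemma}

\begin{proof}
Let $W$ consist of the items that lie in some but not all of $A,B,C$, and let $y\in C\setminus A$. Since covering is a strict partial order, there is an $x\in W$ that equals or covers $y$ and is covered by no item of $W$. The hypotheses then give $x\notin B\setminus A$ and $x\notin C\setminus B$. So $x\in C$ implies $x\in B$, which implies $x\in A$. As $x\in W$, it follows that $x\in A\setminus C$. Hence $x\ne y$, and $x$ covers $y$.
\end{proof}

\begin{lemma}[Completion]\label{lem:complete}
For feasible $D$, the procedure \textsc{Complete} stops after $O(m^2)$ iterations and returns a settled budget that improves $D$.
\end{lemma}

\begin{proof}
The set $K$ stays feasible, since its new value is contained in the feasible set $(B\setminus L(x))+x$.

We claim that the item $x$ chosen in Line~\ref{line:pick} covers an item of $K$. Suppose not, and let $Q\subseteq B$ be the set that the greedy scan held when it reached $x$. Each item of $Q$ lies in $K$ or precedes $x$ in $\pi$, so $Q\cap L(x)=\emptyset$. Then $Q+x\subseteq(B\setminus L(x))+x$ is feasible and the scan adds $x$, contrary to $x\notin B$.

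Each update of $K$ therefore adds one item and removes at least one item that comes later in $\pi$. The sum of the $\pi$-positions of the items of $K$ starts at no more than $m(m+1)/2$ and strictly decreases, which bounds the number of iterations. Each value of $K$ improves the preceding one, because the added item $x$ was outside $K$ and covers all removed items. The returned budget contains the last value of $K$, and so improves it. Lemma~\ref{lem:trans} finishes the proof.
\end{proof}

\begin{lemma}[What survives completion]\label{lem:survive}
If $D$ sweeps $C$ and $B$ improves $D$, then $B$ answers $C$.
\end{lemma}

\begin{proof}
Fix $u\in D\setminus C$. If $u\in B$, put $u^*=u$. Otherwise let $u^*\in B\setminus D$ cover $u$. In that case $u^*\notin C$, since $u^*\in C\setminus D$ would give $u\to u^*$. Either way $u^*\in B\setminus C$, and $u\to y$ implies $u^*\to y$. In particular, $B\not\subseteq C$.

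Let $y\in C\setminus B$. If $y\notin D$, then $u\to y$ and so $u^*\to y$. If $y\in D$, then $y$ is covered by some $x\in B\setminus D$. When $x\notin C$, this $x$ is the required item. When $x\in C$, we have $u\to x$ because $D$ sweeps $C$. This rules out $y\to u$, since $x$ covers $y$. As $u\neq y$, we get $u\to y$, and again $u^*\to y$.
\end{proof}

The next lemma replaces a search through all budgets by at most $m$ feasibility tests.

\begin{lemma}[One seed suffices]\label{lem:seed}
Suppose that $B_t$ answers each of $B_1,\dots,B_{t-1}$.
\begin{enumerate}
\item For every $x\notin B_t$, the set $\cl_t(x)$ sweeps all of $B_1,\dots,B_t$.
\item Every budget that sweeps all of $B_1,\dots,B_t$ contains $\cl_t(x)$ for some $x\notin B_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
A set $D$ is closed under demands exactly when $u\to y$ holds for all $i\in[t]$, $u\in D\setminus B_i$ and $y\in B_i\setminus D$. Thus $D$ sweeps all of $B_1,\dots,B_t$ if and only if it is closed under demands and is contained in no $B_i$. For the second claim, take any $x\in D\setminus B_t$.

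For the first claim it remains to show that $\cl_t(x)\not\subseteq B_i$ for each $i$. This is clear if $x\notin B_i$. Otherwise $x\in B_i\setminus B_t$, and since $B_t$ answers $B_i$ there is a $y\in B_t\setminus B_i$ with $y\to x$. The budget $B_t$ contains $y$ but not $x$, so $x$ demands $y$. Hence $y\in\cl_t(x)\setminus B_i$.
\end{proof}

\begin{lemma}[The chain is short]\label{lem:short}
In a run of BBA, $B_j$ answers $B_i$ whenever $i<j$, and there are at most $m^2$ rounds.
\end{lemma}

\begin{proof}
Assume the first claim for all $j\le t$, and let $x$ be the seed of round $t$. By Lemma~\ref{lem:seed}, $\cl_t(x)$ sweeps $B_1,\dots,B_t$. By Lemmas~\ref{lem:complete} and~\ref{lem:survive}, $B_{t+1}$ answers them. The first claim follows by induction.

Suppose that $x$ is the seed in rounds $s<t$. Demands are never withdrawn, so $\cl_s(x)\subseteq\cl_t(x)$. The set $\cl_t(x)$ sweeps $B_{s+1}$. The set $\cl_s(x)$ does not, because $B_{s+1}$ improves it. The inclusion is therefore strict, and each item is the seed at most $m$ times.
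\end{proof}

\begin{theorem}\label{thm:main}
Given weak rankings and an oracle for a downward-closed family $\calF$, BBA runs in time polynomial in $m$ and $n$, makes $O(m^5)$ oracle calls, and returns an exhaustive budget $B$ with the following properties.
\begin{enumerate}
\item $B$ ends a chain of at most $m^2+1$ exhaustive budgets that is blocking in $\calF$. Hence BBA is Banks-consistent.
\item No feasible budget is preferred to $B$ by all votes.
\item If a feasible budget $B'$ dominates $B$, then every item of $B'\setminus B$ lies on a cycle of the majority graph together with an item of $B\setminus B'$. In particular, $B$ is undominated if the majority graph is acyclic.
\end{enumerate}
\end{theorem}

\begin{proof}
There are at most $m^2$ rounds by Lemma~\ref{lem:short}. Each tests at most $m$ closures and, by Lemma~\ref{lem:complete}, runs $O(m^2)$ iterations of \textsc{Complete} with $O(m)$ oracle calls apiece. All other work is polynomial. Let $B=B_t$ be the output.

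\mypara{First property}
All of $B_1,\dots,B_t$ are exhaustive. For $i<j$ the budget $B_j$ answers $B_i$, so they are distinct and $B_i$ does not sweep $B_j$. Thus $B_j\dom B_i$. A feasible budget dominating all of $B_1,\dots,B_t$ would sweep them all. By Lemma~\ref{lem:seed} and downward closure, some $x\notin B_t$ would then have a feasible closure, and BBA would not have stopped. So the chain is blocking in $\calF$, and hence in every family between $\calE$ and $\calF$.

For the other two properties we use that $B$ is settled. If $t>1$, this is Lemma~\ref{lem:complete}. If $t=1$, a feasible set $(B\setminus L(x))+x$ with $x\notin B$ would sweep $B_1$, which we have just excluded. Consequently, for every feasible $B'$,
\begin{equation}\label{eq:settled}
\text{each $x\in B'\setminus B$ fails to cover some $y\in B\setminus B'$,}
\end{equation}
since otherwise $(B\setminus L(x))+x\subseteq B'$ would be feasible.

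\mypara{Second property}
By~\eqref{eq:settled} it suffices to show that $x$ covers $y$ if all votes rank $x$ strictly above $y$. In that case $x$ beats $y$, and $x$ precedes $y$ in the list used to orient ties. Let $y\to w$. If $y$ beats $w$, then so does $x$. Otherwise $y$ is listed before $w$ and $w$ does not beat $y$. Then $x$ is listed before $w$ and $w$ does not beat $x$. In both cases $x\to w$.

\mypara{Third property}
Let $x\in B'\setminus B$ and take $y$ as in~\eqref{eq:settled}. Since $B'$ dominates $B$, item $x$ beats $y$. Between different components of the majority graph, the relation $\to$ points forward in the list. So if the component of $x$ preceded that of $y$, then $x$ would cover $y$. They are therefore in the same component, and the arc from $x$ to $y$ lies on a cycle.
\end{proof}

Lemma~\ref{lem:two} now gives the following corollary. Its claim about the Smith set of $\calF$, for a single limit, is the guarantee of~\cite{st}.

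\begin{corollary}\label{cor:main}
Let $B$ be the output of BBA. For every feasible $B'$ there is an exhaustive $C$ with $B\dom C\dom B'$. The budget $B$ lies in the Smith sets of both $\calF$ and $\calE$. If some exhaustive budget dominates all other exhaustive budgets, then it is $B$.
\end{corollary}

\subsection{Starting from the Previous Budget}

The choice of $B_1$ is free. If last year's budget is still feasible, we may take an exhaustive extension of it. By Lemma~\ref{lem:seed}, BBA keeps $B_1$ unless some feasible budget sweeps it. Otherwise the output answers $B_1$, so for each cancelled item there is a newly funded item that it does not beat. In particular, no majority prefers a return to $B_1$. The chain can be published with the result, and it contains a two-step reply to every counterproposal.

\section{Exploiting a Single Budget Limit}

Both steps in Corollary~\ref{cor:main} may be ties. With a single limit we can make one of them strict, because an item can always be replaced by a cheaper one.

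Fix an order of the items by nondecreasing cost, called the \emph{cost order}. Item $z$ \emph{undercuts} item $x$ if $z$ precedes $x$ in this order and beats $x$. If $B'$ is feasible, $x\in B'$, and $z\notin B'$ undercuts $x$, then $B'-x+z$ is feasible and dominates $B'$. The undercutting budgeting algorithm (UBA), Algorithm~\ref{alg:uba}, exposes every budget that dominates its output to such a replacement. We call an iteration of its outer loop a \emph{phase}, and call the items placed in $W$ \emph{admitted} in that phase.

\begin{algorithm}[t]
\caption{Undercutting budgeting (UBA)}\label{alg:uba}
\begin{algorithmic}[1]
\State $A\gets\emptyset$
\Loop
  \State $W\gets\emptyset$
  \For{each item $x\notin A$, in the cost order}
    \State $G(x)\gets\{x\}\cup\bigcup\{G(z): z\in W,\ z\text{ undercuts }x\}$
    \If{$\cost(A\cup G(x))\le\ell$} $W\gets W+x$ \EndIf
  \EndFor
  \If{$W=\emptyset$} \textbf{return} $A$ \EndIf
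  \State $y\gets$ the last item added to $W$; \ $A\gets A\cup G(y)$
\EndLoop
\end{algorithmic}
\end{algorithm}

Every phase but the last enlarges $A$ and keeps it feasible, so UBA runs in polynomial time. In the last phase $G(x)=\{x\}$ for all $x\notin A$ and nothing is admitted, so the output is exhaustive.

\begin{lemma}[Rivals can be undercut]\label{lem:undercut}
Let $B$ be the output of UBA and let a feasible $B'$ dominate $B$. Then some $z\notin B'$ undercuts an item of $B'$ and, in addition, either belongs to $B$ or fails to beat some item of $B\setminus B'$.
\end{lemma}

\begin{proof}
As $B$ is exhaustive and $B'\neq B$, we have $B\not\subseteq B'$. Consider the first phase whose added set $G(y)$ is not contained in $B'$. The set $A$ at the start of this phase satisfies $A\subseteq B\cap B'$. We make two observations about the phase.

First, an admitted item that beats $y$ precedes $y$ in the cost order, so it undercuts $y$ and lies in $G(y)\subseteq B$.

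Second, if $x\in B'\setminus A$ and $G(x)\not\subseteq B'$, then some admitted $z\in G(x)\setminus B'$ undercuts an item of $B'$. Indeed, some admitted $x'$ undercutting $x$ has $G(x')\not\subseteq B'$. If $x'\notin B'$, take $z=x'$. Otherwise repeat the argument with $x'$, which is earlier in the cost order and has $G(x')\subseteq G(x)$.

If $y\in B'$, the second observation applied to $y$ gives a suitable $z\in G(y)\subseteq B$. If $y\notin B'$, choose $x\in B'\setminus B$. Then $x$ beats $y$, so by the first observation $x$ was not admitted. Thus $A\cup G(x)$ is infeasible, and $G(x)\not\subseteq B'$. The second observation gives an admitted $z\notin B'$ that undercuts an item of $B'$. By the first observation, $z$ belongs to $B$ or fails to beat $y\in B\setminus B'$.
\end{proof}

\begin{theorem}\label{thm:limit}
Given weak rankings and a single limit, UBA returns in polynomial time an exhaustive budget $B$ in the Smith set of $\calE$ such that, for every feasible $B'$ that dominates $B$:
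\begin{enumerate}
\item[(a)] there is a feasible $C$ with $B\dom C\dom B'$ such that $B$ dominates $C$ or $C$ dominates $B'$;
\item[(b)] $B'$ is dominated by a feasible budget.
\end{enumerate}
\end{theorem}

Property (a) says that $B$ is in McKelvey's uncovered set of $\calF$~\cite{mckelvey,duggan}.

\begin{proof}
Take $z$ as in Lemma~\ref{lem:undercut}, undercutting $x\in B'$. The budget $B'-x+z$ proves (b).

For (a), suppose first that $z\notin B$, so that $z$ fails to beat some $y\in B\setminus B'$. Put $C=B'-x+z$, which dominates $B'$. As $z\in C\setminus B$ and $y\in B\setminus C$, we have $B\dom C$. Suppose next that $z\in B$. Every item of $B'\setminus B$ beats $z$, while $z$ beats $x$, so $x\in B$. Put $C=B-x$, which $B$ dominates. As $x\in B'\setminus C$ does not beat $z\in C\setminus B'$, we have $C\dom B'$.

Finally, suppose that $B$ is outside the Smith set of $\calE$. Among the members of that set with the most items, choose $B'$ with the smallest sum of positions in the cost order. It dominates $B$, so some $z\notin B'$ undercuts some $x\in B'$. Extend $B'-x+z$ to an exhaustive budget $C$. Then $x\notin C$, as otherwise $B'+z$ would be feasible. Since $x$ does not beat $z$, we get $C\dom B'$, so $C$ is in the Smith set of $\calE$. But $C$ either has more items than $B'$, or equals $B'-x+z$ and has a smaller sum of positions. This contradicts the choice of $B'$.
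\end{proof}

\section{Intractable Strengthenings}

We show that Theorem~\ref{thm:limit} does not extend to general constraints, and that the Schwartz set is out of reach even for a single limit. Both reductions are from \textsc{Hitting Set}~\cite{karp}: given subsets $S_1,\dots,S_q$ of a set $U$ and an integer $k$ with $1\le k\le|U|$, decide whether some $k$-element subset of $U$ meets every $S_i$. We may assume that $q\ge3$ and that no single element lies in every $S_i$.

\begin{theorem}\label{thm:hardgeneral}
Consider weak rankings and downward-closed constraints whose feasibility test runs in polynomial time. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm returns an exhaustive budget with property (a) of Theorem~\ref{thm:limit} whenever one exists. The same holds for property (b). Both claims remain true if only exhaustive rivals $B'$ are considered.
\end{theorem}

\begin{proof}
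For each \emph{level} $j\in\mathbb{Z}_4$ and each $i\in[q]$, create a \emph{block} $(j,i)$ that holds a copy of each element of $U$ and one \emph{spare} item. A budget is feasible if it lies within one block, has at most $k$ copies, and, in case it contains the spare, its copies miss some $S_h$. This family is downward closed. An exhaustive budget either contains a spare or consists of $k$ copies that meet every $S_h$. Call budgets of the second kind \emph{solutions}.

There are $8q$ votes, all of which put the spares in a tie for last place. Begin with $4q$ votes whose top class consists of the copies at even levels and whose second class consists of those at odd levels, and $4q$ votes with these two classes exchanged. Let $X_{j,i}$ be the set of copies in block $(j+1,i)$, and let $Y_{j,i}$ be the set of all copies at level $j$ of elements outside $S_i$. For each $(j,i)$ pick a separate vote whose top class $T$ includes level $j$. With $T'$ its second class, replace $T\pref T'$ by
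\[
T\setminus Y_{j,i}\ \pref\ X_{j,i}\ \pref\ Y_{j,i}\ \pref\ T'\setminus X_{j,i}.
\]

Copies at levels of equal parity are tied in the $4q$ unaltered votes, so neither beats the other. Among pairs of copies of opposite parity, the alteration for $(j,i)$ reverses exactly those in $X_{j,i}\times Y_{j,i}$. Since $j+2\ne j$ in $\mathbb{Z}_4$, no pair is reversed in both directions. Hence the arcs between copies in the majority graph are exactly the pairs in the sets $X_{j,i}\times Y_{j,i}$. Moreover, the same $4q+1$ votes rank all of $X_{j,i}$ above all of $Y_{j,i}$ and all spares. A spare beats nothing.

A solution $H$ is undominated. A dominating budget would have to drop an item of $H$, and no item of the same block beats a copy. A dominating budget from another block would contain an item that beats all of $H$, so $H$ would lie in some $Y_{j,i}$ and miss $S_i$. Solutions therefore have properties (a) and (b).

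Assume that a hitting set of size $k$ exists, and let $B$ be an exhaustive budget at level $j$ that contains a spare. The only feasible budgets that $B$ dominates are subsets of $B$, because no item of $B$ beats a copy in its block and its spare beats no item of another block. The copies in $B$ miss some $S_i$. A solution $H$ in block $(j+1,i)$ then dominates $B$ and all its subsets, and $H$ is undominated. So $B$ violates both (a) and (b), with the exhaustive rival $B'=H$.

An algorithm of either kind thus returns a solution whenever one exists, and inspecting its output decides \textsc{Hitting Set}.
\end{proof}

\begin{theorem}\label{thm:schwartz}
Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm always returns a member of the Schwartz set of $\calF$, and the same holds for $\calE$. This is so even for linear orders, a single limit $\ell$ written in unary, and costs in $\{1,\ell\}$.
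\end{theorem}

\begin{proof}
Put $\ell=k$. The elements of $U$ are items of cost $1$, and there are further items $s_1,\dots,s_q,r$ of cost $k$. The exhaustive budgets are the $k$-element subsets of $U$, the budgets $\{s_i\}$, and $\{r\}$. For each $i\in[q]$ there are two votes. The first is
\[
S_i\ \pref\ s_i\ \pref\ U\setminus S_i\ \pref\ r\ \pref\ \{s_h:h\ne i\},
\]
with each displayed set ordered arbitrarily. The second ranks all the $s_h$ above $U$ and orders $U$ in reverse to the first. It puts $r$ at the very top if $i\le2$, and at the very bottom otherwise.

Among these $2q$ votes, any two elements of $U$ are tied. Exactly $q$ votes rank $s_i$ above a given element of $S_i$, while $q+1$ votes rank it above all of $U\setminus S_i$. Also, $q+1$ votes rank $r$ above $s_i$, and $2q-2\ge q+1$ votes rank all of $U$ above $r$.

Suppose that $H$ is a hitting set of size $k$. By these counts, $H$ is undominated. It dominates $\{r\}$, which dominates each $\{s_i\}$, which in turn dominates each $k$-element subset of $U$ that misses $S_i$. Smaller subsets of $U$ are dominated by their $k$-element supersets. So every feasible budget is reached from a hitting set of size $k$ by a dominance path on which all budgets, except possibly the last, are exhaustive.

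A Schwartz component that contains the end of such a path also contains its undominated start, and by minimality it contains nothing else. In both $\calF$ and $\calE$, the Schwartz set therefore consists of the hitting sets of size $k$ whenever there are any. Inspecting one of its members decides \textsc{Hitting Set}.
\end{proof}

\section{Discussion}

For the dominance relation of Shapiro and Talmon, polynomial time suffices for Banks-consistency together with the absence of unanimous objections, under any downward-closed constraint given by an oracle. Several questions remain.

\mypara{One Budget for Both Guarantees}
Theorems~\ref{thm:main} and~\ref{thm:limit} use different algorithms, and we do not claim the properties of either for the other. Can all of them be achieved together, efficiently, when there is a single limit?

\mypara{Other Comparisons}
Our proofs use the fact that dominance between budgets forces a majority on each pair of exchanged items. Lexicographic extensions and relative majorities lack this feature, as does the separate definition of preference that~\cite{st} gives for general partial orders. We have not treated these, nor the quantitative and hierarchical budgets of that paper.

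\mypara{Lotteries}
By the minimax theorem, there is a lottery over feasible budgets against which no fixed feasible rival has the support of more than half of the voters in expectation. We do not know whether such a lottery can be sampled in polynomial time.

\end{document}
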